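\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remk}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\bs}{\boldsymbol}
\newcommand{\z}{\bs{z}}
\newcommand{\y}{\bs{y}}
\newcommand{\s}{\bs{s}}
\newcommand{\g}{\bs{g}}
\newcommand{\av}{\bs{a}}
\newcommand{\sep}{\operatorname{sep}}

\begin{document}

\begin{frontmatter}

\title{Cubic NK-SVD: Convergence of the Whole Sequence for Any Number of Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the iteration underlying the cubic Newtonized K-SVD (NK-SVD) algorithm of Liu and Xia, who showed that the limit points of a bounded sequence of iterates are critical.
We prove that the sequence itself converges.
For one frequency this holds for all data, with no boundedness assumption.
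For any number of frequencies, almost all data and every initial point, there are only two possibilities: the iterates converge to a critical point, or the gains diverge while two frequencies collide.
The convergence is linear when the limiting frequencies are distinct, and divergence occurs on an open set of data and initial points.
The main tool is a convergence theorem for Block Coordinate Descent (BCD) with cubic regularization that allows singular diagonal Hessian blocks.
It is proved by applying the \L ojasiewicz inequality at an extrapolated point.
A polynomial example shows that its hypothesis cannot be omitted, and that $3/4$ is the sharp \L ojasiewicz exponent for the two-block scheme with a vector parameter.
\end{abstract}

\begin{keyword}
Line spectral estimation\sep cubic Newton method\sep block coordinate descent\sep \L ojasiewicz inequality
\end{keyword}

\end{frontmatter}

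\section{Introduction}

Line spectral estimation (LSE) asks for the frequencies and gains of a mixture of sinusoids. It underlies direction finding and channel estimation.

Off-grid methods treat the frequencies as continuous unknowns.
Newtonized orthogonal matching pursuit \cite{nomp} and its multi-snapshot version \cite{mnomp} refine one atom at a time by Newton steps.
The cubic NK-SVD algorithm of Liu and Xia \cite{liuxia} instead alternates a cubically regularized Newton step \cite{np} in each frequency with exact minimization in the corresponding gain.
Their main result \cite[Theorem 3]{liuxia} states that a bounded sequence of iterates approaches its set of limit points, and that these points are critical.
It is proved for one frequency, and the extension to several is stated in a remark.
It leaves open whether the estimates converge, how fast, and whether they stay bounded.

The general theory of BCD with higher-order regularization does not settle these questions.
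Amaral et al.\ \cite{amaral} prove stationarity of limit points and complexity bounds for cyclic rules, and Cristofari \cite{cristofari} does so for greedy rules; see also \cite{podorozhny}.
Convergence of the whole sequence is usually derived from the \L ojasiewicz inequality and a decrease that is quadratic in the step, or proportional to the product of step and gradient \cite{ama,ab,bst}.
A cubic step guarantees only a cubic decrease, while the coupling between blocks leaves a gradient that is linear in the step.
From these two estimates, even the recent criterion with general exponents in \cite[Lemma 2.2]{lcdu} requires a \L ojasiewicz exponent below $1/2$. No nonconstant analytic function has such an exponent at a critical point.
Quadratic decrease is recovered where the diagonal blocks of the Hessian are nonsingular.
In LSE with several frequencies, however, critical points with singular blocks exist for all data.

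In this paper, we establish the following results.
\begin{itemize}
\item Under the hypotheses of \cite[Theorem 3]{liuxia} alone, the whole sequence converges. In single-frequency LSE, boundedness need not be assumed (Theorem \ref{thm:single}).
\item With any number of blocks, convergence holds if, at one limit point, the \L ojasiewicz inequality is valid and the Hessian has no null vector in common with its block diagonal part (Theorem \ref{thm:bcd}).
\item In LSE with any number of frequencies and almost all data, the iterates converge unless the gains diverge and two frequencies collide. This is our main result (Theorem \ref{thm:main}). Theorem \ref{thm:all} adds statements valid for all data, including noiseless data.
\item Neither the null vector condition nor the divergent alternative can be removed (Propositions \ref{prop:spiral} and \ref{prop:open}).
\end{itemize}
The proof of Theorem \ref{thm:bcd} cancels the first-order part of the gradient by combining several consecutive iterates. The combination is related to minimal polynomial extrapolation \cite{mpe}, but it enters only the analysis.
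Obtaining linear rates from nondegeneracy for generic data is an idea known from tensor approximation \cite{huli,huye}.
Here critical points with coinciding frequencies remain degenerate for generic data, and they need a separate argument.

Our notation is as follows.
Vectors and matrices are bold, $j=\sqrt{-1}$, and $(\cdot)^H$ is the conjugate transpose.
The symbol $\|\cdot\|$ stands for the Euclidean or Frobenius norm.
Gradients and Hessians are taken in real coordinates.
The letters $C$ and $c$ denote positive constants that do not depend on the iteration indices, and $u\asymp v$ means $cv\le u\le Cv$.

Section \ref{sec:problem} states the problem and Section \ref{sec:algorithm} recalls the iteration.
The convergence results are in Section \ref{sec:convergence} and the examples in Section \ref{sec:examples}.
Section \ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

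\section{Problem Formulation}\label{sec:problem}

Let $\bs Y\in\mathbb C^{M\times T}$ contain $T$ snapshots.
We fit it with $R$ atoms $\av(x_r)\in\mathbb C^M$, where $x_r\in\mathbb R$ is a frequency.
The gain $\y_r\in\mathbb C^T$ is supported on a fixed nonempty set $\mathcal I_r\subseteq\{1,\dots,T\}$.
With $\z=(x_1,\y_1,\dots,x_R,\y_R)$, the objective is
\begin{equation}\label{eq:H}
H(\z)=\|\bs Y-\bs F(\z)\|^2,\qquad \bs F(\z)=\sum_{r=1}^R\av(x_r)\y_r^H .
\end{equation}
The basic example is the Fourier atom, with $M=N\ge2$:
\begin{equation}\label{eq:atom}
\av(x)=N^{-1/2}\,[1,e^{jx},\dots,e^{j(N-1)x}]^T .
\end{equation}
We work in either of two settings.

\begin{assum}\label{as:model}
One of the following holds.

(a) The atom is \eqref{eq:atom} and $\mathcal I_r=\{1,\dots,T\}$ for all $r$. The number $R$ is arbitrary.

(b) The atom is real analytic and $2\pi$-periodic, and each $t$ belongs to at most $K$ of the sets $\mathcal I_r$. At any $K$ points that are distinct modulo $2\pi$, the $2K$ values of $\av$ and $\av'$ are linearly independent over $\mathbb C$.
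\end{assum}

The independence in (b) holds for \eqref{eq:atom} when $2K\le N$, since the vectors form a confluent Vandermonde system.
If also $5K\le2M$, it holds for the compressed atom $\bs\Phi\av$ for almost every $\bs\Phi\in\mathbb C^{M\times N}$.
Indeed, the nonzero combinations of such $2K$ vectors depend, up to scaling, on $5K-2$ real parameters, and annihilating one of them imposes $2M$ independent real conditions on $\bs\Phi$.

The \emph{separation} $\sep(\z)$ is the least distance modulo $2\pi$ between $x_r$ and $x_l$, over all $r\ne l$ with $\mathcal I_r\cap\mathcal I_l\neq\emptyset$. We set it to $\pi$ if there is no such pair.

\section{Cubic NK-SVD Iteration}\label{sec:algorithm}

We describe the scheme for a general function $H$ of $\z=(\z_1,\dots,\z_m)\in\mathbb R^d$. Write
$$
\z^{k,i}=(\z_1^{k+1},\dots,\z_i^{k+1},\z_{i+1}^k,\dots,\z_m^k),\qquad \s^k=\z^{k+1}-\z^k .
$$
The blocks are updated in the order $i=1,\dots,m$, and each is of one of two fixed types.

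\textit{Cubic block}: the step $\s_i^k$ is a global minimizer of
$$
\xi_i^k(\s)=\langle\nabla_iH(\z^{k,i-1}),\s\rangle+\tfrac12\langle\nabla^2_{ii}H(\z^{k,i-1})\s,\s\rangle+\tfrac16L_i^k\|\s\|^3 .
$$

\textit{Exact block}: $\z_i^{k+1}$ minimizes $H$ over block $i$, with the other blocks as in $\z^{k,i-1}$.

The \emph{cubic NK-SVD iteration} is this scheme for \eqref{eq:H}, with the $2R$ blocks $x_1,\y_1,\dots,x_R,\y_R$. The frequencies are cubic blocks and the gains are exact blocks.
This is the scheme analyzed in \cite[Section 4]{liuxia}.
As in that analysis, the sparse coding and coarse estimation stages are not part of the iteration. They may be used to supply the initial point and the supports.

\section{Convergence}\label{sec:convergence}

We treat a single frequency first, then general block schemes, and finally mixtures of frequencies.

\begin{assum}\label{as:bcd}
(i) $H$ is continuous and bounded below.

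(ii) $H$ is $\nu$-strongly convex in each exact block, for some $\nu>0$.

(iii) There is $\lambda^->0$ such that every cubic step satisfies $L_i^k\ge\lambda^-$ and $H(\z^{k,i})\le H(\z^{k,i-1})+\xi_i^k(\s_i^k)$.

(iv) $H$ is of class $C^3$, and $L_i^k\le\Lambda(\z^{k,i-1})$ for a continuous function $\Lambda$.
\end{assum}

\begin{remk}
(i) Items (i)--(iii) follow from \cite[Assumption 1]{liuxia}. For the continuity, note that a finite function that is convex in $\y$ and continuous in $x$ is jointly continuous \cite[Theorem 10.7]{rock}.

(ii) For \eqref{eq:H} under Assumption \ref{as:model}, all four items hold if $L_i^k$ is the larger of $\lambda^-$ and a continuous bound on the Lipschitz modulus of the partial Hessian, as in \cite[Appendix B]{liuxia}.
For this objective we take $\Lambda$ to be $2\pi$-periodic in the frequencies, and we regard the frequencies as points of the circle.
The steps tend to zero, so convergence on the circle is the same as convergence in $\mathbb R$.
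\end{remk}

For brevity, put $\g^k=\nabla H(\z^k)$, $H_\infty=\inf_kH(\z^k)$ and
$$
e_k=H(\z^k)-H_\infty,\qquad \Delta_k=e_k-e_{k+1},\qquad W_k=e_k-e_{k+d}.
$$
Let $\bs A(\z)=\nabla^2H(\z)$. Let $\bs D(\z)$ be its block diagonal part, and $\bs G(\z)$ its block lower triangular part, including the diagonal.

\begin{lem}\label{lem:descent}
(i) Under Assumption \ref{as:bcd}(i)--(iii), $\|\s^k\|^3\le C\Delta_k$ for all $k$. In particular, $e_k\downarrow0$ and $\s^k\to\bs0$.

(ii) Under Assumption \ref{as:bcd}, for all $k$ such that $\z^k$ lies in a given compact set,
\begin{equation}\label{eq:basic}
\|\bs D(\z^k)\s^k\|\le C\Delta_k^{1/2},\qquad
\|\g^k+\bs G(\z^k)\s^k\|\le C\|\s^k\|^2 .
\end{equation}
In particular, every limit point is critical.
\end{lem}
\begin{proof}
See \ref{app:descent}.
\end{proof}

Part (i) already suffices in the setting of \cite[Theorem 3]{liuxia}. No \L ojasiewicz inequality is needed.

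\begin{thm}\label{thm:single}
Let $H(x,\y)$ have a cubic block $x\in\mathbb R$ followed by an exact block $\y$, and let Assumption \ref{as:bcd}(i)--(iii) hold.
Then either $\{\z^k\}$ converges or $|x^k|\to\infty$.
If $H$ is periodic in $x$, then $\{\z^k\}$ converges.
\end{thm}
\begin{proof}
Let $\psi(x)$ be the minimizer of $H(x,\cdot)$.
Fix $\bar x$ and $\epsilon>0$. For $x$ near $\bar x$, continuity and strong convexity give $H(x,\y)>H(x,\psi(\bar x))$ on the sphere $\|\y-\psi(\bar x)\|=\epsilon$. By convexity, $\psi(x)$ lies inside this sphere.
Hence $\psi$ and $\varphi(x)=H(x,\psi(x))$ are continuous.
For $k\ge1$ we have $\y^k=\psi(x^k)$ and $\varphi(x^k)\downarrow H_\infty$.
By Lemma \ref{lem:descent}(i), the sequence is constant from any index $k\geq1$ with $\varphi(x^k)=H_\infty$.

Suppose that $\liminf x^k<\limsup x^k$.
The steps tend to zero, so every point strictly between these values is a limit point of $\{x^k\}$. Thus $\varphi=H_\infty$ on that open interval.
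Some $x^k$ with $k\ge1$ lies in it, so the sequence is eventually constant, a contradiction.
Therefore $\{x^k\}$ converges in $[-\infty,\infty]$, and $\{\y^k\}$ converges if that limit is finite.

If $H$ is periodic and $|x^k|\to\infty$, every point is a limit point modulo the period. Then $\varphi\equiv H_\infty$, which gives the same contradiction.
\end{proof}

This argument uses the order of the real line. For several blocks we use instead the \L ojasiewicz inequality with exponent $\mu\in[1/2,1)$:
\begin{equation}\label{eq:loj}
|H(\z)-H(\z^*)|^{\mu}\le C\|\nabla H(\z)\|\quad\text{for all $\z$ near $\z^*$}.
\end{equation}
A real analytic function satisfies it at every point for some such $\mu$ \cite{loj}, and it remains true when $\mu$ is increased.
Our structural condition is
\begin{equation}\label{eq:ker}
\ker\bs A(\z^*)\cap\ker\bs D(\z^*)=\{\bs0\}.
\end{equation}
Both matrices may be singular.
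Lemma \ref{lem:descent} gives only $\|\g^k\|\le C\Delta_k^{1/3}$.
The next lemma improves the exponent to $1/2$ at a nearby point. It does the same for the steps, after a small correction of the iterates.

\begin{lem}\label{lem:extra}
Let Assumption \ref{as:bcd} and \eqref{eq:ker} hold. There are a closed ball $U$ centered at $\z^*$ and a Lipschitz matrix function $\bs P$ on $U$ with the following properties.

(i) If $\z^k\in U$, there is a point $\bs w^k$ with $\|\bs w^k-\z^k\|\le CW_k^{1/3}$ and
$$
|H(\bs w^k)-H(\z^k)|\le CW_k^{2/3},\qquad\|\nabla H(\bs w^k)\|\le CW_k^{1/2}.
$$

(ii) Let $\bs u^k=\z^k-\bs P(\z^k)\g^k$. If $\z^k,\z^{k+1}\in U$, then $\|\bs u^{k+1}-\bs u^k\|\le C\Delta_k^{1/2}$.
\end{lem}
\begin{proof}
See \ref{app:extra}.
\end{proof}

We also need the standard summation argument \cite{ama,ab}, adapted to windows of $d$ sweeps.

\begin{lem}\label{lem:sum}
Let Assumption \ref{as:bcd} hold and let $\mu\in[1/2,1)$. If $e_k^{2\mu}\le CW_k$ for $p\le k<q$, then
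$$
\sum_{k=p}^{q-1}\Delta_k^{1/2}\le Ce_p^{1-\mu},\qquad\text{and, if $\mu<\tfrac34$,}\qquad\sum_{k=p}^{q-1}\|\s^k\|\le Ce_p^{1-4\mu/3}.
$$
If the hypothesis holds for all large $k$, then $e_k$ decays geometrically when $\mu=1/2$, and $e_k=O(k^{-1/(2\mu-1)})$ when $\mu>1/2$.
\end{lem}
\begin{proof}
See \ref{app:sum}.
\end{proof}

\begin{thm}\label{thm:bcd}
Let Assumption \ref{as:bcd} hold, and let $\z^*$ be a limit point of $\{\z^k\}$ at which \eqref{eq:loj} holds. Then $\z^k\to\z^*$ in each of the following cases.

(i) Condition \eqref{eq:ker} holds. In this case, with $\bar\mu=\max\{\mu,3/4\}$,
$$
\|\z^k-\z^*\|=O\big(k^{-(1-\bar\mu)/(2\bar\mu-1)}\big).
$$

(ii) $\bs D(\z^*)$ is nonsingular. If also $\mu=1/2$, the convergence is R-linear.

(iii) There are two blocks, the second is exact, and $\mu<3/4$.
\end{thm}
\begin{proof}
We have $H(\z^*)=H_\infty$. In each case we find $\gamma>0$ and a ball $U$ about $\z^*$, of radius $\epsilon$, such that
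\begin{equation}\label{eq:trap}
\|\z^q-\z^p\|\le Ce_p^\gamma\quad\text{whenever $p$ is large and $\z^p,\dots,\z^q\in U$}.
\end{equation}
The usual trapping argument then applies.
Choose a large $p$ for which $\|\z^p-\z^*\|$, $Ce_p^\gamma$ and $\sup_{k\ge p}\|\s^k\|$ are all below $\epsilon/3$.
By induction, all later iterates lie in $U$.
So the sequence is Cauchy, and $\|\z^k-\z^*\|\le Ce_k^\gamma$ for large $k$. The rates follow from Lemma \ref{lem:sum}.

(i) We may assume $\mu=\bar\mu$. Take $U$ as in Lemma \ref{lem:extra}, so small that \eqref{eq:loj} holds on the ball of twice the radius.
If $k$ is large and $\z^k\in U$, then \eqref{eq:loj} applies at $\bs w^k$, and
$$
e_k\le|H(\z^k)-H(\bs w^k)|+|H(\bs w^k)-H(\z^*)|\le CW_k^{2/3}+CW_k^{1/(2\mu)}.
$$
Since $1/(2\mu)\le2/3$ and $W_k$ is bounded, $e_k^{2\mu}\le CW_k$.
Also $\|\g^k\|\le Ce_k^{1/3}$ by Lemma \ref{lem:descent}. Lemmas \ref{lem:extra}(ii) and \ref{lem:sum} now give
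$$
\|\z^q-\z^p\|\le\|\bs u^q-\bs u^p\|+C\|\g^p\|+C\|\g^q\|\le Ce_p^{1-\mu}+Ce_p^{1/3}.
$$
This is \eqref{eq:trap} with $\gamma=1-\mu$.

(ii) Near $\z^*$, \eqref{eq:basic} gives $\|\g^k\|\le C\|\s^k\|\le C\Delta_k^{1/2}$.
Hence $e_k^{2\mu}\le C\Delta_k\le CW_k$, and Lemma \ref{lem:sum} gives \eqref{eq:trap} with $\gamma=1-\mu$.

(iii) For $k\ge1$ the second block of $\g^k$ vanishes. The first block rows of $\bs G$ and $\bs D$ agree, so \eqref{eq:basic} gives $\|\g^k\|\le C\Delta_k^{1/2}$ near $\z^*$.
Again $e_k^{2\mu}\le CW_k$, and \eqref{eq:trap} holds with $\gamma=1-4\mu/3$.
\end{proof}

\begin{remk}
(i) Once Lemma \ref{lem:descent} is known, convergence in cases (ii) and (iii) also follows from \cite[Lemma 2.2]{lcdu}. The new case is (i).

(ii) Case (ii) does not cover LSE, even for generic data. Under Assumption \ref{as:model}(a), take a critical point of the one-atom problem and add atoms with the same frequency and zero gain. By \eqref{eq:grad} and \eqref{eq:h} below, this is a critical point at which $\bs D$ is singular.
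\end{remk}

We now return to \eqref{eq:H}. The first of the next two lemmas verifies \eqref{eq:ker} when the residual is nonzero. The second handles residuals that tend to zero.

\begin{lem}\label{lem:generic}
Let Assumption \ref{as:model} hold. For Lebesgue almost every $\bs Y$, every critical point $\z^*$ of \eqref{eq:H} with $H(\z^*)>0$ satisfies \eqref{eq:ker}. If also $\sep(\z^*)>0$, then $\bs A(\z^*)$ and $\bs D(\z^*)$ are nonsingular.
\end{lem}
\begin{proof}
See \ref{app:generic}.
\end{proof}

\begin{lem}\label{lem:residual}
Consider the cubic NK-SVD iteration under Assumptions \ref{as:model} and \ref{as:bcd}, and put
\begin{align*}
\ell_k&=\sum_{r=1}^R\big(\|\y_r^{k+1}-\y_r^k\|+\|\y_r^k\|\,|x_r^{k+1}-x_r^k|\big),\\
\varepsilon_k&=\Delta_k^{1/2}+H(\z^k)^{1/2}\Delta_k^{1/3}.
\end{align*}
Then $\ell_k\le C\varepsilon_k$ and $\|\nabla_{\y_r}H(\z^k)\|\le C\varepsilon_k$ for all $k$ and $r$.
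Moreover, $\|\g^k\|\le C\varepsilon_k$ whenever the gains of $\z^k$ lie in a given bounded set.
\end{lem}
\begin{proof}
See \ref{app:residual}.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumption \ref{as:model} hold. There is a Lebesgue null set of data, depending only on the atom and the supports, outside which every cubic NK-SVD sequence satisfying Assumption \ref{as:bcd} has exactly one of the following properties.

(i) It converges to a critical point $\z^*$, with $\|\z^k-\z^*\|=O(k^{-\kappa})$ for some $\kappa>0$. The convergence is R-linear if $\sep(\z^*)>0$ or $H(\z^*)=0$.

(ii) $\max_r\|\y_r^k\|\to\infty$ and $\sep(\z^k)\to0$.
\end{thm}
\begin{proof}
We exclude the null set of Lemma \ref{lem:generic}. We also exclude the values of $\bs F$ at points where its differential is not surjective; they form a null set by Sard's theorem.

Suppose first that $\max_r\|\y_r^k\|$ does not tend to infinity. Then there is a limit point $\z^*$, which is critical by Lemma \ref{lem:descent}.

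If $H(\z^*)>0$, then Lemma \ref{lem:generic} and Theorem \ref{thm:bcd}(i) apply, because $H$ is analytic.
If in addition $\sep(\z^*)>0$, the Hessian is nonsingular, so \eqref{eq:loj} holds with $\mu=1/2$. Theorem \ref{thm:bcd}(ii) then gives the linear rate.

If $H(\z^*)=0$, the differential of $\bs F$ at $\z^*$ is surjective. Thus $H^{1/2}\le C\|\nabla H\|$ near $\z^*$, and Lemma \ref{lem:residual} gives $H(\z^k)^{1/2}\le C\varepsilon_k$ there.
Since $\Delta_k\to0$, the second term of $\varepsilon_k$ can be absorbed for large $k$, which yields
\begin{equation}\label{eq:PL}
e_k\le H(\z^k)\le C\Delta_k .
\end{equation}
Lemma \ref{lem:sum} with $\mu=1/2$ gives \eqref{eq:trap} with $\gamma=1/3$, and hence R-linear convergence.

Suppose now that $\max_r\|\y_r^k\|\to\infty$ but $\sep(\z^k)\not\to0$.
Along a subsequence, the frequencies converge to a vector $\bs x^*$ with positive separation.
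If Assumption \ref{as:model}(b) holds, or if (a) holds with $R\le N$, the atoms used by each snapshot are linearly independent at $\bs x^*$.
Since $\bs F(\z^k)$ is bounded, the gains are bounded along the subsequence, a contradiction.
In the remaining case the atoms at $\bs x^*$ span $\mathbb C^N$.
By \eqref{eq:grad}, we then have $H^{1/2}\le C\sum_r\|\nabla_{\y_r}H\|$ for frequencies near $\bs x^*$ and arbitrary gains.
Lemma \ref{lem:residual} again gives \eqref{eq:PL} for large $k$ with frequencies near $\bs x^*$.
Lemma \ref{lem:sum} and the trapping argument, applied to the frequencies, show that $\sum_k\|\s^k\|<\infty$. This is also a contradiction.
\end{proof}

If the noise in $\bs Y$ has a density, Theorem \ref{thm:main} applies with probability one, simultaneously for all initial points.
A single subsequence with bounded gains, or with separation bounded away from zero, then forces convergence.
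Noiseless data may lie in the null set, so we add a statement valid for all data.

\begin{thm}\label{thm:all}
Let $\bs Y$ be arbitrary, and let $\z^*$ be a limit point of the cubic NK-SVD iteration under Assumptions \ref{as:model} and \ref{as:bcd}.

(i) If $H(\z^*)=0$, then all gains $\y_r^k$ and all components $\av(x_r^k)(\y_r^k)^H$ converge, and $x_r^k$ converges whenever $\y_r^*\ne\bs0$.

(ii) If Assumption \ref{as:model}(a) holds and $\z^*$ is a local minimizer with $H(\z^*)>0$, then $\z^k\to\z^*$.
\end{thm}
\begin{proof}
(i) Here $e_k=H(\z^k)$, and Young's inequality gives $\varepsilon_k\le2\Delta_k^{1/2}+e_k^{3/2}$.
Let $U$ be the compact set of points with arbitrary frequencies and with gains within distance one of those of $\z^*$.
Cover the zero set of $H$ in $U$ by finitely many neighborhoods on which \eqref{eq:loj} holds.
This gives $\mu\in[1/2,1)$ such that $H^\mu\le C\|\nabla H\|$ at all points of $U$ where $H$ is small.
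For large $k$ with $\z^k\in U$, Lemma \ref{lem:residual} yields $e_k^\mu\le C\Delta_k^{1/2}+Ce_k^{3/2}$.
The last term can be absorbed, so $e_k^{2\mu}\le C\Delta_k$ and $\ell_k\le C\Delta_k^{1/2}$.
Lemma \ref{lem:sum} and the trapping argument, applied to the gains, give $\sum_k\ell_k<\infty$. All the assertions follow.

(ii) By Theorem \ref{thm:single} we may assume $R\ge2$. Let $\bs E=\bs Y-\bs F(\z^*)\ne\bs0$.
If $\y_r^*=\bs0$, a small change of $x_r$ leaves $\bs E$ unchanged and gives another local minimizer.
By \eqref{eq:grad}, $\bs E^H\av(x)$ then vanishes on an interval, which forces $\bs E=\bs0$. Thus all gains are nonzero.

For $l\ne r$, the derivative of $\nabla_{\y_l}H$ with respect to $x_r$ is $2\y_r\av'(x_r)^H\av(x_l)$.
The scalar $\av'(x_r)^H\av(x_l)$ is a nonzero multiple of $f(w)=\sum_{n=1}^{N-1}nw^n$, where $w=e^{j(x_l-x_r)}$.
We have $f(1)>0$ and
$$
(1-w)f(w)=\sum_{n=1}^{N-1}w^n-(N-1)w^N .
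$$
For $|w|=1$ the right side vanishes only if each $w^n$ in the sum equals $w^N$, that is, if $w=1$. So $f(w)\ne0$.
Hence the row of $\bs A(\z^*)$ belonging to $x_r$ is nonzero.
As $\bs A(\z^*)\succeq\bs0$, its diagonal entry is positive.
Therefore $\bs D(\z^*)$ is nonsingular, and Theorem \ref{thm:bcd}(ii) applies.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Nonconvergence for a Polynomial}

Smooth examples of nonconvergence are known for exact coordinate minimization \cite{powell,bp}.
The next example concerns the cubic scheme, and it is a polynomial.
It shows that Theorem \ref{thm:single} fails for $x\in\mathbb R^2$, that \eqref{eq:ker} cannot be omitted from Theorem \ref{thm:bcd}(i), and that the bound in Theorem \ref{thm:bcd}(iii) is sharp.

\begin{prop}\label{prop:spiral}
For $\bs x,\y\in\mathbb R^2$, let $\rho=\|\bs x\|^2-1$ and $\bs v=\y-\rho\bs x$. Let $\bs x^\perp$ be $\bs x$ rotated by $\pi/2$, and put
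$$
H(\bs x,\y)=\rho^4+\|\bs v\|^2+\langle\bs x+\bs x^\perp,\bs v\rangle^2 .
$$
Then \eqref{eq:loj} holds with $\mu=3/4$ on the circle $\{\|\bs x\|=1,\ \y=\bs0\}$.
Let $\bs x$ be a cubic block with any sufficiently large constant $L$, and let $\y$ be exact.
If initially $\bs v=\bs0$ and $\rho>0$ is small enough, then Assumption \ref{as:bcd} holds, the iterates are bounded, and every point of this circle is a limit point.
\end{prop}
\begin{proof}
Near the circle, $\|\nabla_{\y}H\|\ge2\|\bs v\|$ and $\nabla_{\bs x}H=8\rho^3\bs x+O(\|\bs v\|)$.
Hence $H^{3/4}\le C(|\rho|^3+\|\bs v\|)\le C\|\nabla H\|$.

Take $L$ at least the Lipschitz modulus of $\nabla^2_{\bs x\bs x}H$ on $\{\|\bs x\|\le2,\|\y\|\le1\}$.
Assumption \ref{as:bcd} holds as long as the iterates stay in this set.
Every iterate has $\bs v=\bs0$.
By rotational invariance, it suffices to compute the step at $\bs x=(t,0)$ with $t=\sqrt{1+\rho}$.
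There the partial gradient is $(8\rho^3t,0)$, and the Jacobian of $\bs x\mapsto\rho\bs x$ is $\operatorname{Diag}(2+3\rho,\rho)$.
The partial Hessian $\bs B$ therefore has the entries
$$
B_{11}=16+O(\rho),\qquad B_{12}=4\rho+O(\rho^2),\qquad B_{22}=4\rho^2+O(\rho^3),
$$
and $\det\bs B=48\rho^2+O(\rho^3)$. By \eqref{eq:opt}, with $\tau=L\|\s\|/2$, the step is
$$
s_1=-\frac{8\rho^3t\,(B_{22}+\tau)}{\det(\bs B+\tau\bs I)},\qquad
s_2=\frac{8\rho^3t\,B_{12}}{\det(\bs B+\tau\bs I)} .
$$
Since $\det(\bs B+\tau\bs I)\ge c(\rho^2+\tau)$, we get $\|\s\|=O(\rho^2)$, and so $\tau=O(\rho^2)$.
It follows that $-s_1\asymp\rho^3$ and $s_2\asymp\rho^2$.
Thus $\rho_k-\rho_{k+1}=-2ts_1-\|\s\|^2\asymp\rho_k^3$.
For small $\rho_0$, the sequence $\rho_k$ is positive and decreasing, and $\rho_{k+1}^{-2}-\rho_k^{-2}\asymp1$.
The polar angle of $\bs x^k$ increases at each step by $\arctan(s_2/(t+s_1))\asymp\rho_k^2\asymp1/(k+1)$.
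These increments tend to zero and have an infinite sum, which proves the claim.
\end{proof}

\subsection{Divergence on an Open Set of Data}

Alternative (ii) of Theorem \ref{thm:main} cannot be removed by enlarging the null set.
The phenomenon is analogous to diverging components in tensor approximation \cite{dsl}.

\begin{prop}\label{prop:open}
Let Assumption \ref{as:model}(a) hold with $R=2$, $N\ge4$ and any $T\geq 1$.
There is a nonempty open set of pairs $(\bs Y,\z^0)$ for which every cubic NK-SVD sequence satisfying Assumption \ref{as:bcd} has $\max_r\|\y_r^k\|\to\infty$.
\end{prop}
\begin{proof}
Write $x_{1,2}=\bar x\pm\sqrt\sigma$ with $\sigma>0$, and let $\bs\alpha=(\y_1+\y_2)^H$ and $\bs\beta=j\sqrt\sigma(\y_1-\y_2)^H$.
Then $\bs q=(\bar x,\sigma,\bs\alpha,\bs\beta)$ is a system of local coordinates.
In these coordinates $\bs F=\bs\Psi(\bs q)$, where row $n=0,\dots,N-1$ of $\sqrt N\bs\Psi$ is
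$$
e^{jn\bar x}\Big(\cos(n\sqrt\sigma)\,\bs\alpha+\frac{\sin(n\sqrt\sigma)}{\sqrt\sigma}\,\bs\beta\Big).
$$
This expression extends analytically to $\sigma\le0$.
Let $\bs q_0=(0,0,\bs0,\bs\beta_0)$ with $\bs\beta_0=(1,0,\dots,0)$, and let $\bs F_0=\bs\Psi(\bs q_0)$.
The differential of row $n$ at $\bs q_0$ is $d\bs\alpha+n\,d\bs\beta+(jn^2d\bar x-n^3d\sigma/6)\bs\beta_0$, so $\bs\Psi$ is an immersion there.
By the inverse function theorem, the map $(\bs q,\bs E)\mapsto\bs\Psi(\bs q)+\bs E$, with $\bs E$ normal to $\bs\Psi$ at $\bs q$, is a diffeomorphism from a neighborhood $\mathcal O$ of $(\bs q_0,\bs0)$ onto a neighborhood of $\bs F_0$.

Every $\bs F(\z)$ close enough to $\bs F_0$ equals $\bs\Psi(\bs q)$ with $\bs q$ close to $\bs q_0$ and $\sigma>0$.
To see this, let $(f_n)$ be its first column and let $w_r=e^{jx_r}$. Then
$$
f_{n+2}=(w_1+w_2)f_{n+1}-w_1w_2f_n,\qquad n=0,1 .
$$
At $\bs F_0$ we have $f_n=n/\sqrt N$, and this linear system for $(w_1+w_2,w_1w_2)$ is nonsingular with solution $(2,1)$.
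So both frequencies are close to $0$. They are distinct because $|f_0|\ne|f_1|$.
Rows $0$ and $1$ then determine $\bs\alpha$ and $\bs\beta$ continuously.

Fix a small $\epsilon>0$. Consider the pairs $(\bs Y,\z^0)$ such that $\|\bs Y-\bs F_0\|<\epsilon$, $H(\z^0)<\epsilon^2$, and $\bs Y$ is the image of a point of $\mathcal O$ with $\sigma<0$.
They form an open set, which is nonempty because $\bs F_0$ is a limit of values of $\bs F$.
A limit point $\z^*$ of the iteration would be critical, with $\|\bs Y-\bs F(\z^*)\|<\epsilon$.
Thus $\bs F(\z^*)=\bs\Psi(\bs q^*)$ with $\sigma^*>0$, and the residual is normal to $\bs\Psi$ at $\bs q^*$.
This gives $\bs Y$ a second preimage in $\mathcal O$, which is impossible. So there is no limit point, and the gains diverge.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have strengthened the convergence theorem for the cubic NK-SVD iteration from criticality of limit points to convergence of the whole sequence.
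For one frequency the result is unconditional.
For several frequencies and almost all data, the only obstruction is a collision of frequencies with diverging gains, and this obstruction does occur.
The underlying BCD theorem applies to any analytic objective under condition \eqref{eq:ker}.
We do not know whether the null set in Theorem \ref{thm:main} is needed for convergence of bounded sequences, or whether the frequencies converge when the gains diverge.

\appendix
\section{Convergence Analysis}

\subsection{Basic Properties}

Let $\s$ be a global minimizer of $\xi(\s)=\langle\bs b,\s\rangle+\frac12\langle\bs B\s,\s\rangle+\frac L6\|\s\|^3$, where $\bs B$ is symmetric and $L>0$. Put $\tau=L\|\s\|/2$. By \cite[Section 2]{np},
\begin{equation}\label{eq:opt}
(\bs B+\tau\bs I)\s=-\bs b,\qquad\bs B+\tau\bs I\succeq\bs0 .
\end{equation}
Substitution gives $-\xi(\s)=\frac12\langle(\bs B+\tau\bs I)\s,\s\rangle+\frac L{12}\|\s\|^3$.
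Under Assumption \ref{as:bcd}(i)--(iii), no block update increases $H$. Hence a cubic step $\s$ in sweep $k$ satisfies
\begin{equation}\label{eq:dec}
\tfrac12\langle(\bs B+\tau\bs I)\s,\s\rangle+\tfrac{\lambda^-}{12}\|\s\|^3\le\Delta_k ,
\end{equation}
and an exact step satisfies $\frac\nu2\|\s\|^2\le\Delta_k$.

\subsection{Proof of Lemma \ref{lem:descent}}\label{app:descent}

(i) The $\Delta_k$ are nonnegative and summable, so all block steps are bounded. The two decrease estimates above then give $\|\s^k\|^3\le C\Delta_k$.

(ii) The intermediate points of the sweep lie in a fixed compact set. So $\bs B$, $L$ and $\tau$ are bounded for each cubic block. By \eqref{eq:opt} and \eqref{eq:dec},
\begin{equation}\label{eq:turn}
\|\bs b\|^2=\|(\bs B+\tau\bs I)\s_i^k\|^2\le C\langle(\bs B+\tau\bs I)\s_i^k,\s_i^k\rangle\le C\Delta_k .
\end{equation}
The matrix $\bs B+\tau\bs I$ differs from $\nabla_{ii}^2H(\z^k)$ by $O(\|\s^k\|)$, and $\|\s^k\|^2\le C\Delta_k^{2/3}\le C\Delta_k^{1/2}$.
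This proves the first bound in \eqref{eq:basic} for cubic blocks. For exact blocks it follows from $\|\s_i^k\|\le C\Delta_k^{1/2}$.

Next, $\nabla_iH(\z^{k,i})=O(\|\s^k\|^2)$ for every $i$.
Indeed, it is zero for an exact block, and it equals $-\tau\s_i^k+O(\|\s_i^k\|^2)$ for a cubic block.
By Taylor's formula at $\z^k$, it is also the $i$th block of $\g^k+\bs G(\z^k)\s^k$, up to $O(\|\s^k\|^2)$.
This proves the second bound. As $\s^k\to\bs0$, limit points are critical. \qed

\subsection{Proof of Lemma \ref{lem:extra}}\label{app:extra}

By \eqref{eq:ker}, $\bs A^2+\bs D^2$ is positive definite on a closed ball $U$ about $\z^*$. On $U$ define the $C^1$ functions
$$
\bs P=(\bs A^2+\bs D^2)^{-1}\bs A,\qquad\bs Q=(\bs A^2+\bs D^2)^{-1}\bs D ,
$$
which satisfy $\bs P\bs A+\bs Q\bs D=\bs I$. Below, matrices without an argument are evaluated at $\z^k$.

(i) Put $\sigma=W_k^{1/3}$, which is bounded. Let $\delta$ be the forward difference operator, so that $\delta\g^l=\g^{l+1}-\g^l$.
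For $k\le l<k+d$ we have $\Delta_l\le\sigma^3$ and $\|\s^l\|\le C\sigma$.
Thus $\z^k,\dots,\z^{k+d}$ lie within $C\sigma$ of $\z^k$, and in a fixed compact set.
For these $l$, \eqref{eq:basic} and Taylor's formula give
$$
\g^l=-\bs G\s^l+O(\sigma^2),\qquad\delta\g^l=\bs A\s^l+O(\sigma^2),\qquad\bs D\s^l=O(\sigma^{3/2}).
$$
Therefore $\s^l=\bs P\bs A\s^l+\bs Q\bs D\s^l=\bs P\,\delta\g^l+O(\sigma^{3/2})$, and
$$
\bs v^l:=\g^l+\bs G\bs P\,\delta\g^l=O(\sigma^{3/2}),\qquad k\le l<k+d .
$$

Let $\chi(t)=\det(\bs I+t\bs G\bs P)$, and let $\bs\Gamma(t)$ be the adjugate of $\bs I+t\bs G\bs P$.
These polynomials have degrees at most $d$ and $d-1$, and their coefficients are bounded uniformly for $\z^k\in U$.
The operator $\delta$ acts on $l$ and commutes with the fixed matrices. Substituting it into $\chi(t)\bs I=\bs\Gamma(t)(\bs I+t\bs G\bs P)$ gives
$$
(\chi(\delta)\g)^k=(\bs\Gamma(\delta)\bs v)^k=O(\sigma^{3/2}),
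$$
because the middle term involves only $\bs v^k,\dots,\bs v^{k+d-1}$.
The left side has the form $\sum_{i=0}^dc_i\g^{k+i}$, with bounded real $c_i$ and $\sum_ic_i=\chi(0)=1$.

Set $\bs w^k=\sum_{i=0}^dc_i\z^{k+i}$. Then $\|\bs w^k-\z^k\|\le C\sigma$, and
\begin{align*}
\nabla H(\bs w^k)&=\sum_{i=0}^dc_i\big(\g^k+\bs A(\z^{k+i}-\z^k)\big)+O(\sigma^2)\\
&=\sum_{i=0}^dc_i\g^{k+i}+O(\sigma^2)=O(\sigma^{3/2}).
\end{align*}
Finally, $\|\g^k\|\le C\sigma$, so $|H(\bs w^k)-H(\z^k)|\le C\sigma^2$.

(ii) We have $\g^{k+1}-\g^k=\bs A\s^k+O(\|\s^k\|^2)$ and, by \eqref{eq:basic}, $\g^{k+1}=O(\|\s^k\|)$. Hence
\begin{align*}
\bs u^{k+1}-\bs u^k&=\s^k-\bs P(\g^{k+1}-\g^k)-\big(\bs P(\z^{k+1})-\bs P\big)\g^{k+1}\\
&=\bs Q\bs D\s^k+O(\|\s^k\|^2)=O(\Delta_k^{1/2}).
\end{align*}
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:sum}}\label{app:sum}

Let $\beta\in\{1/2,1/3\}$ and suppose that $\gamma=1-2\mu(1-\beta)$ is positive.
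If $W_k>0$, the hypothesis and the concavity of $t^\gamma$ give
$$
\Delta_k^\beta\le W_k\,W_k^{\beta-1}\le CW_k\,e_k^{\gamma-1}\le C(e_k^\gamma-e_{k+d}^\gamma).
$$
The resulting bound is trivial if $W_k=0$.
Summation gives $\sum_{k=p}^{q-1}\Delta_k^\beta\le Cd\,e_p^\gamma$. Together with Lemma \ref{lem:descent}(i), this proves both estimates.

For $\mu=1/2$ the hypothesis reads $e_{k+d}\le(1-c)e_k$.
For $\mu>1/2$ and $e_{k+d}>0$, convexity gives $e_{k+d}^{1-2\mu}-e_k^{1-2\mu}\ge(2\mu-1)e_k^{-2\mu}W_k\ge c$.
The rates follow. \qed

\section{Properties of the Function in \eqref{eq:H}}

Put $\bs E=\bs Y-\bs F(\z)$ and $\bs p(x)=\bs E^H\av(x)$, with entries $p_t(x)$. Primes denote derivatives in $x$ with $\bs E$ fixed. Then
\begin{equation}\label{eq:grad}
\nabla_{x_r}H=-2\Re\{\y_r^H\bs p'(x_r)\},\qquad\nabla_{\y_r}H=-2\,\bs p(x_r)|_{\mathcal I_r}.
\end{equation}
The diagonal block of the Hessian for $\y_r$ is $2\|\av(x_r)\|^2\bs I$, and that for $x_r$ is
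\begin{equation}\label{eq:h}
h_r=2\|\av'(x_r)\|^2\|\y_r\|^2-2\Re\{\y_r^H\bs p''(x_r)\}.
\end{equation}
By Assumption \ref{as:model}, $\|\av\|$ and $\|\av'\|$ are bounded away from zero.

The derivative of $\bs F$ in a direction $\bs\zeta=(s_r,\bs\eta_r)_{r=1}^R$ is
$$
\bs V=\sum_{r=1}^R\big(s_r\av'(x_r)\y_r^H+\av(x_r)\bs\eta_r^H\big).
$$
Differentiating \eqref{eq:grad} shows that $\bs A\bs\zeta=\bs0$ if and only if, for all $r$,
\begin{gather}
s_r\,p_t'(x_r)=[\bs V^H\av(x_r)]_t,\qquad t\in\mathcal I_r,\label{eq:K1}\\
\Re\{\bs\eta_r^H\bs p'(x_r)+s_r\y_r^H\bs p''(x_r)-\y_r^H\bs V^H\av'(x_r)\}=0.\label{eq:K2}
\end{gather}

\subsection{Proof of Lemma \ref{lem:generic}}\label{app:generic}

In Steps 1--3 we consider critical points with $\bs E\ne\bs0$ and $\sep(\z)>0$.

\textit{Step 1: the frequencies are simple zeros of $\bs p$.}
We attach a set $\mathcal J$ of pairs $(r,t)$, $t\in\mathcal I_r$, to such a point.
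Under Assumption \ref{as:model}(a), it consists of the pairs for which the whole vector $\bs p'(x_r)$ vanishes.
Under (b), it consists of the pairs with $p_t'(x_r)=0$.
In both cases $\bs p'(x_r)|_{\mathcal I_r}\ne\bs0$ for every $r$ that does not occur in $\mathcal J$.
Let $R_{\mathcal J}\le|\mathcal J|$ be the number of indices $r$ that do occur.

For each $t$, the vectors
\begin{equation}\label{eq:indep}
\av(x_r)\ \ (t\in\mathcal I_r),\qquad\av'(x_r)\ \ ((r,t)\in\mathcal J)
\end{equation}
are linearly independent at all frequencies with positive separation.
Under (b) this is assumed.
Under (a), some entry of $\bs p$ is a nonzero polynomial in $e^{jx}$ of degree less than $N$, with at least $R+R_{\mathcal J}$ zeros counted with multiplicity.
So $R+R_{\mathcal J}<N$, and \eqref{eq:indep} is a confluent Vandermonde system of full column rank.

Fix $\mathcal J$ with this independence property. Regard $\bs E$ as a free variable, and let $\mathcal N_{\mathcal J}$ be the set of pairs $(\z,\bs E)$ with $\sep(\z)>0$ such that
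\begin{itemize}
\item $p_t(x_r)=0$ for $t\in\mathcal I_r$, and $p_t'(x_r)=0$ for $(r,t)\in\mathcal J$;
\item $\bs p'(x_r)|_{\mathcal I_r}\ne\bs0$ and $\Re\{\y_r^H\bs p'(x_r)\}=0$ for each $r$ not occurring in $\mathcal J$.
\end{itemize}
Put $S=\sum_r|\mathcal I_r|$.
For fixed frequencies, the first item imposes $2S+2|\mathcal J|$ independent real linear equations on $\bs E$.
For fixed frequencies and $\bs E$, the second imposes $R-R_{\mathcal J}$ independent real linear equations on the gains.
Thus $\mathcal N_{\mathcal J}$ is empty or a smooth manifold of dimension
$$
R+(2MT-2S-2|\mathcal J|)+(2S-R+R_{\mathcal J})\le2MT-|\mathcal J| .
$$
If $\mathcal J\ne\emptyset$, its image under the smooth map $(\z,\bs E)\mapsto\bs F(\z)+\bs E$ is null.
So for almost every $\bs Y$, all the critical points under consideration have $\mathcal J=\emptyset$.

\textit{Step 2: $\bs D$ is nonsingular.}
In $\mathcal N_\emptyset$, fix the frequencies and $\bs E$.
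The gain $\y_r$ ranges over a real vector space of dimension $2|\mathcal I_r|-1\ge1$, on which \eqref{eq:h} is a nonzero polynomial.
Hence $\{h_r=0\}$ is null in $\mathcal N_\emptyset$.
This manifold has dimension $2MT$, so the image of $\{h_r=0\}$ is null as well.

\textit{Step 3: $\bs A$ is nonsingular.}
Consider the map $(\z,\bs Y)\mapsto\nabla_{\z}H$ on the open set where $\sep(\z)>0$ and $\bs p'(x_r)|_{\mathcal I_r}\ne\bs0$ for all $r$.
Let $\bs\zeta$ be orthogonal to the range of its differential.
Variations of $\z$ give $\bs A\bs\zeta=\bs0$, and variations of $\bs Y$ give $\bs V=\bs0$.
By \eqref{eq:K1} all $s_r$ vanish. By $\bs V=\bs0$ and the independence of \eqref{eq:indep}, all $\bs\eta_r$ vanish too.
So the map is a submersion, and its zero set is a manifold.
The projection of this manifold onto $\bs Y$ is regular exactly where $\bs A$ is nonsingular.
By Sard's theorem, for almost every $\bs Y$ the matrix $\bs A$ is nonsingular at all critical points in this open set.

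\textit{Step 4: coinciding frequencies.}
A partition of $\{1,\dots,R\}$ defines a merged model with one atom per class, whose support is the union of the supports in that class.
Each of these finitely many models satisfies the same case of Assumption \ref{as:model}.
We exclude the null sets of Steps 1--3 for all of them.

Let $\z^*$ be any critical point with $\bs E\ne\bs0$.
Join $r$ and $l$ if $x_r=x_l$ modulo $2\pi$ and $\mathcal I_r\cap\mathcal I_l\ne\emptyset$, and take the connected components as classes.
Give each class its common frequency and the sum of its gains.
The resulting point $\bar\z$ of the merged model has positive separation and the same residual $\bs E$. It is critical by \eqref{eq:grad}.

Let $\bs\zeta\in\ker\bs A(\z^*)\cap\ker\bs D(\z^*)$.
The gain blocks of $\bs D$ are positive definite, so all $\bs\eta_r=\bs0$.
If $r$ and $l$ are joined, Step 1 for $\bar\z$ provides $t\in\mathcal I_r\cap\mathcal I_l$ with $p_t'(x_r)\ne0$. Then \eqref{eq:K1} gives $s_r=s_l$.
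So $s_r$ is constant on each class.
These constants, with zero gain components, define a direction $\bar{\bs\zeta}$ at $\bar\z$ with the same matrix $\bs V$.
It satisfies \eqref{eq:K1} for the merged model. Summing \eqref{eq:K2} over each class shows that it also satisfies \eqref{eq:K2}.
By Step 3, $\bar{\bs\zeta}=\bs0$, and hence $\bs\zeta=\bs0$. \qed

\subsection{Proof of Lemma \ref{lem:residual}}\label{app:residual}

Throughout sweep $k$, the residual has norm at most $H(\z^k)^{1/2}$.
When $x_r$ is updated, the gain is still $\y_r^k$. So \eqref{eq:h} and Young's inequality give $h_r\ge c\|\y_r^k\|^2-CH(\z^k)$ at that moment.
For $s=x_r^{k+1}-x_r^k$, \eqref{eq:dec} gives $h_rs^2\le2\Delta_k$ and $|s|\le C\Delta_k^{1/3}$. Therefore
$$
\|\y_r^k\|^2s^2\le C\Delta_k+CH(\z^k)s^2\le C\varepsilon_k^2 .
$$
The gain steps are at most $C\Delta_k^{1/2}$, so $\ell_k\le C\varepsilon_k$.

Every residual within the sweep differs from the residual at $\z^k$ by at most $C\ell_k$.
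The gradient $\nabla_{\y_r}H$ vanishes just after $\y_r$ is updated. By \eqref{eq:grad},
$$
\|\nabla_{\y_r}H(\z^k)\|\le C\ell_k+CH(\z^k)^{1/2}|s|\le C\varepsilon_k .
$$
None of these constants depends on a bound for the gains.

Finally, let the gains of $\z^k$ lie in a bounded set.
Just before $x_r$ is updated, $|\nabla_{x_r}H|\le C\Delta_k^{1/2}$ by \eqref{eq:turn}.
At that moment $x_r$ and $\y_r$ still have their values in $\z^k$. By \eqref{eq:grad}, this derivative differs from $\nabla_{x_r}H(\z^k)$ by at most $C\ell_k$.
Hence $\|\g^k\|\le C\varepsilon_k$. \qed

\end{document}
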